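# Parameter-Free Performative Regret at the Minimax Rate: A Sharp Threshold at Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cumulative regret of performative risk minimization when the sensitivity $\varepsilon$ of the distribution map is unknown. Existing methods for non-convex risks either take $\varepsilon$ as an input or control only the simple regret, and in Lipschitz bandits the corresponding adaptation is impossible. We show that it becomes possible with performative feedback if the loss has quadratic growth, and in particular if it is $\lambda$-strongly convex. In dimension $D$, our algorithm has regret

$$\tilde O\Big(\sqrt T+(L_z^2\varepsilon^2/\lambda)^{\frac D{D+2}}\,T^{\frac{D+1}{D+2}}\Big)$$

without knowing $\varepsilon$, $\lambda$, the Lipschitz constant $L_z$ of the loss, or its Rademacher complexity. For bounded $\varepsilon$, the second term is the minimax regret of a learner who knows these quantities, and the first is unavoidable for one who does not. We determine the exact price of adaptation for every growth exponent. It is of order $\sqrt T$ up to exponent two and polynomially larger beyond. We also show that no black-box algorithm has our guarantee. Finally, for every additive loss, we show that elimination with a decreasing schedule of sensitivity guesses essentially dominates all algorithms.

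## 1 Introduction

A deployed decision often changes the data on which it is judged: prices move demand, and scoring rules move applicants. Perdomo et al. (2020) describe this by a distribution map $\mathcal D(\cdot)$ and measure a decision $\theta\in\Theta\subset\mathbb R^D$ by its performative risk

$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[f(\theta,z)].$$

The loss $f$ is known, but $\mathcal D(\theta)$ can be sampled only by deploying $\theta$. Since every deployment is paid for, a natural criterion is the cumulative regret against a minimizer $\theta_{\rm PO}$ of $\mathrm{PR}$:

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{PR}(\theta_t)-\mathrm{PR}(\theta_{\rm PO})\big).$$

The right amount of exploration depends on the sensitivity $\varepsilon$, which is the Lipschitz constant of $\mathcal D(\cdot)$. This constant describes reactions to decisions that have never been tried, so it is rarely known.

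### 1.1 Existing Methods for Performative Regret Minimization

The performative risk can be non-convex even when the loss is strongly convex. Retraining then leads at best to a stable point, which need not be optimal (Perdomo et al., 2020; Miller et al., 2021). For losses that are $L_z$-Lipschitz in $z$, Jagadeesan et al. (2022) obtain regret

$$\tilde O\big(\sqrt T+(L_z\varepsilon)^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\big),$$

where $d\le D$ is a zooming dimension. This bound falls to $\sqrt T$ as performativity vanishes. Their algorithm needs $L_z\varepsilon$ and a complexity bound as inputs, and they leave adaptation to the sensitivity open.

Park et al. (2024) remove these inputs with two tree-search algorithms, DOOP and SOOP. Their theorems bound the simple regret, and they examine cumulative regret only in experiments. In fact, both algorithms visit every cell of a uniform partition into $T/\mathrm{polylog}\,T$ cells. Their cumulative regret is therefore nearly linear whenever $\mathrm{PR}$ stays away from its minimum on an open set.

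Bandit theory suggests that some polynomial loss is inevitable, because cumulative regret cannot adapt to unknown smoothness (Locatelli and Carpentier, 2018; Krishnamurthy et al., 2020). For example, in one dimension, regret $\sqrt T$ on the smoothest problems forces $T^{3/4}$ rather than $T^{2/3}$ on Lipschitz ones (Hadiji, 2019). We therefore ask:

> *When can a learner who does not know the sensitivity match the cumulative regret of one who does?*

### 1.2 Our Contributions

The answer depends on how fast the expected loss, under a fixed distribution, grows away from its minimizer. We state the main results here for Lipschitz maps and one sample per deployment.

**Theorem 1 (Adaptation, Informal).** *Suppose that the loss has quadratic growth with constant $\lambda$. Algorithm 1 is given none of $\varepsilon$, $L_z$, $\lambda$ and the Rademacher complexity, and it satisfies*

$$\mathrm{Reg}(T)=\tilde O\Big(\sqrt T+(L_z^2\varepsilon^2/\lambda)^{\frac D{D+2}}T^{\frac{D+1}{D+2}}\Big).$$

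The notation hides logarithms and the Rademacher complexity, but no further dependence on $D$. Nothing is assumed about the shape of $\mathrm{PR}$, which may be flat or have many local minima. In one dimension, a single algorithm thus attains $\sqrt T$ without performativity, $T^{2/3}$ at constant sensitivity, and the minimax rate in between.

**Theorem 2 (Price of Adaptation, Informal).** *Consider a loss of the form $c\|\theta\|^\gamma+z$. Let $\beta^*$ be the least $\beta$ for which one algorithm has regret of order $T^\beta$ plus the minimax regret, simultaneously for all $\varepsilon\in[0,1]$. Then*

$$\beta^*=\begin{cases}\frac12,&1<\gamma\le2,\\[2pt] \frac12+\frac D{D+2}\big(\frac12-\frac1\gamma\big),&2<\gamma\le D+2,\\[2pt] \frac{D+1}{D+2},&\gamma>D+2.\end{cases}$$

The standard setting of the field, a strongly convex loss with a Lipschitz map, lies exactly on the boundary of the first regime in every dimension. In the third regime, adaptation fails completely in this sense, since $T^{\beta^*}$ is the regret of simply assuming $\varepsilon=1$.

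Two further results complete the picture.

- **Performative feedback is essential.** A black-box learner with regret $\tilde O(\sqrt T)$ on non-performative instances suffers $T^{1-1/(2D+2)-o(1)}$ on some strongly convex instance of constant sensitivity (Theorem 9).
- **Elimination schedules form a complete class.** For any loss $g(\theta)+z$, convex or not, every algorithm is matched at all sensitivities by elimination with a fixed, non-increasing sequence of guesses for $\varepsilon$. The match is up to logarithms and a constant rescaling of $\varepsilon$ (Theorem 10).

Our bounds are worst-case over the $\varepsilon$-sensitive maps and do not improve with the near-optimality dimension. For Hölder maps, the algorithm needs the Hölder exponent. We make no claim about running time.

## 2 Related Work

### 2.1 Performative Prediction and Performative Risk Minimization

Kehrenberg et al. (2026) survey the area. Most guarantees concern stability (Farina and Perdomo, 2026), stationarity (Du et al., 2026), or optimality under some convexity of $\mathrm{PR}$ (Miller et al., 2021; Chen et al., 2023).

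The closest works are Jagadeesan et al. (2022) and Park et al. (2024). From the first we take phased elimination with performative estimates. From the second we take the Hölder model, the two feedback settings and, in Theorem 10, the choice of representatives by local retraining. Lemma 11 extends the bound of Perdomo et al. (2020) on the distance between stable and optimal points.

### 2.2 Adaptation in Continuum-Armed Bandits

Optimistic optimization adapts to unknown smoothness for simple regret (Bartlett et al., 2019). For cumulative regret, the known positive results restrict the unknown objective or supply information about it. Examples are a bounded Hessian (Bubeck et al., 2011), regular behavior near the optima (Bull, 2015), a known optimal value (Locatelli and Carpentier, 2018), and self-similarity (Cai and Pu, 2022).

Without such conditions, Hadiji (2019) and Krishnamurthy et al. (2020) identify the achievable trade-offs. Like Hadiji's algorithm, ours eventually uses a mesh that is too coarse and is then protected by its earlier phases. Our lower bounds use the perturbation method of Kleinberg (2004) and Locatelli and Carpentier (2018). The new ingredient is a mesh calibrated by the observed growth of the loss.

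## 3 Preliminaries: Performative Feedback and Growth

Let $\Theta\subset\mathbb R^D$ be compact, $f(\theta,z)\in[0,1]$, and $T\ge4$. We assume that $\theta_{\rm PO}$ exists and that the suprema and selections below are measurable. Fix $\alpha\in(0,1]$ and write

$$\rho(x,y)=\|x-y\|^\alpha,\qquad k=D/\alpha,\qquad \Gamma(x)=\mathrm{PR}(x)-\mathrm{PR}(\theta_{\rm PO}).$$

Distances, diameters and balls refer to the metric $\rho$. A set is *$r$-separated* if its pairwise distances exceed $r$. By comparing volumes, every $r$-separated subset $S$ of a set $A$ satisfies

$$|S|\le\max\{1,(3\,\mathrm{diam}(A)/r)^k\}.\tag{1}$$

**Assumption 1 (sensitivity).** The 1-Wasserstein distance between $\mathcal D(x)$ and $\mathcal D(y)$ is at most $\varepsilon\rho(x,y)$, and every $f(\theta,\cdot)$ is $L_z$-Lipschitz.

Let $\nu=L_z\varepsilon$ and $\mathrm{DPR}(a,x)=\mathbb E_{z\sim\mathcal D(a)}[f(x,z)]$. Kantorovich–Rubinstein duality gives

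$$|\mathrm{DPR}(a,x)-\mathrm{DPR}(b,x)|\le\nu\rho(a,b).\tag{2}$$

**Assumption 2 (performative feedback).** Deploying $\theta$ reveals $m_0$ independent samples from $\mathcal D(\theta)$ (the *data-driven* setting). If $m_0=\infty$, it reveals $\mathcal D(\theta)$ itself (the *full-feedback* setting).

**Assumption 3 (growth).** There are $\bar\theta\in\Theta$, $\lambda>0$ and $\gamma>\alpha$ such that, for all $x\in\Theta$,

$$G(x):=\mathrm{DPR}(\theta_{\rm PO},x)-\mathrm{DPR}(\theta_{\rm PO},\bar\theta)\ge\lambda\|x-\bar\theta\|^\gamma.$$

Assumption 3 concerns an ordinary risk under one fixed distribution. Strongly convex losses on convex domains satisfy it with $\gamma=2$. So do many non-convex functions, including the Rastrigin and Ackley functions tested by Park et al. (2024). We set

$$q=\gamma/\alpha,\qquad \eta=(\nu^q/\lambda)^{1/(q-1)}.$$

For $\alpha=1$ and $\gamma=2$, this gives $\eta=L_z^2\varepsilon^2/\lambda$.

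A *batch* consists of $n$ deployments of one decision $a$. It yields $m=nm_0$ samples $z_i$, the empirical risk $\widehat{\mathrm{DPR}}(a,\cdot)$, and the observable error bar

$$\mathrm{err}(a)=2\hat{\mathfrak R}+3\sqrt{\frac{\log T}m},\qquad \hat{\mathfrak R}=\mathbb E_\xi\sup_{x\in\Theta}\Big|\frac1m\sum_{i=1}^m\xi_if(x,z_i)\Big|,$$

where the $\xi_i$ are independent random signs. The Rademacher complexity is $\mathfrak C=\sup_{a,m}\sqrt m\,\mathbb E\hat{\mathfrak R}$, and we put

$$\sigma=(2\mathfrak C+5\sqrt{\log T})/\sqrt{m_0}.$$

Under full feedback, $\widehat{\mathrm{DPR}}=\mathrm{DPR}$ and $\mathrm{err}=\sigma=0$.

**Lemma 3 (clean event).** *With probability at least $1-3/T$, every completed batch satisfies*

$$\sup_{x\in\Theta}|\widehat{\mathrm{DPR}}(a,x)-\mathrm{DPR}(a,x)|\le\mathrm{err}(a)\le\sigma/\sqrt n.$$

Failure of the clean event adds at most $3$ to the regret.

## 4 An Elimination-Based Parameter-Free Framework

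The algorithm maintains nested active sets $A_j$. It also records a number $u_j$ that measures how far the active decisions are from optimal for the *frozen* distributions just observed. If decisions survive although they are poor for a frozen distribution, the distribution must be reacting to them. The algorithm uses this evidence to choose its mesh.

---

**Algorithm 1: Calibrated Elimination with Performative Feedback (CEP)**

**Input:** horizon $T$ and exponent $\alpha$. Set $A_0=\Theta$ and $u_0=1$.

For phases $j=0,1,\dots$, with $\Delta_j=2^{-j}$, until $T$ deployments have been made:

1. **Explore.** For $n=1,4,16,\dots$, make the following *attempt*.
   - With $p=2$ and $M=T/n$, set
   $$r=36\,\mathrm{diam}(A_j)\,(\Delta_j/u_j)^{1/p}\,M^{-(1-1/p)/k}.\tag{3}$$
   - Take a maximal $r$-separated set $S\subseteq A_j$, and run a fresh batch of $n$ deployments at each $a\in S$.
   - If $\mathrm{err}(a)\le\Delta_j$ for all $a\in S$, go to step 2.
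2. **Eliminate.** Let $a(x)$ be a point of $S$ nearest to $x$, and let $V_j(x)=\widehat{\mathrm{DPR}}(a(x),x)$. Set
   $$A_{j+1}=\{x\in A_j:\ V_j(x)\le\inf\nolimits_{A_j}V_j+5\Delta_j\}.$$
3. **Calibrate.** Set
   $$u_{j+1}=4\Delta_j+\max_{a\in S}\Big[\sup_{x\in A_{j+1}}\widehat{\mathrm{DPR}}(a,x)-\inf_{y\in\Theta}\widehat{\mathrm{DPR}}(a,y)\Big].$$

---

Other values of $p$ and $M$ are used only in Appendix B.2. Call a completed phase $j$ *valid* if its final radius satisfies $\nu r\le\Delta_j$. The algorithm cannot check validity, and its late phases may be invalid. Such phases do limited harm, because they stay inside the active set left by the valid ones.

**Lemma 4.** *On the clean event, if phases $0,\dots,j-1$ are valid, then*

$$\{\Gamma\le\Delta_j\}\subseteq A_j\subseteq\{\Gamma\le18\Delta_j\}.$$

Define

$$\bar\eta=864^{q/(q-1)}\eta,\qquad N_j=\max\{1,\bar\eta/\Delta_j\}^k.$$

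Roughly $N_j$ points would suffice in phase $j$ for a learner who knew $\nu$, while $M=T/n$ points would use up the whole horizon. The next lemma is the main step. For $p=2$, it says that rule (3) is valid whenever the informed learner could afford the phase, and that it uses only the geometric mean of these two numbers of points.

**Lemma 5.** *Let $p=\max\{2,q\}$. Suppose that the clean event holds and phases $0,\dots,j-1$ are valid. Then every attempt of phase $j$ with $M\ge N_j$ satisfies*

$$\nu r\le\Delta_j\qquad\text{and}\qquad|S|\le N_j^{1/p}M^{1-1/p}.$$

To see why the exponent two is critical, take $\varepsilon=0$ and $n\approx\Delta_j^{-2}$. Phase $j$ then costs about $T^{1-1/p}\Delta_j^{1-2/p}$. For $p=2$, this equals $\sqrt T$ in every phase.

**Theorem 6.** *Under Assumptions 1–3 with $\gamma\le2\alpha$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le C_q\log T\,\Big[(1+\sigma)\sqrt T+\eta\,T^{1-\frac1{\max\{k,2\}}}+\sigma^{\frac2{k+2}}\eta^{\frac k{k+2}}T^{\frac{k+1}{k+2}}\Big],$$

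*where $C_q$ depends only on $q$. If $\sigma\ge1$, the middle term can be omitted.*

Theorem 1 is the case $\alpha=1$, $\gamma=2$, $m_0=1$. The algorithm is not given $\gamma$ either, and the doubling trick removes the need to know $T$. The proofs are in Appendix A.

## 5 Limits of Adaptation

In this section, an *additive loss* is $f(\theta,z)=g(\theta)+z$, where $z\in[0,1/2]$ and $g:\Theta\to[0,1/64]$ is lower semicontinuous. Such a loss has $L_z=1$ and $\mathfrak C\le1$. For an algorithm $\mathcal A$, let $R_{\mathcal A}(\varepsilon)$ be the supremum of its regret over all $\varepsilon$-sensitive maps. Algorithms may be randomized and tailored to $g$ and $T$.

### 5.1 The Exact Price

The *power loss* has $g(\theta)=\|\theta\|^\gamma/64$ on the Euclidean unit ball, with $\gamma>\alpha$. Write

$$\kappa=\varepsilon^{q/(q-1)},\qquad \Phi(\varepsilon)=\kappa^{\frac k{k+2}}T^{\frac{k+1}{k+2}}.$$

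For this loss, $\kappa$ equals $\eta$ up to a factor depending on $q$.

**Theorem 7 (known sensitivity).** *For the power loss, every $\varepsilon\in(0,1]$ and every algorithm satisfy $R_{\mathcal A}(\varepsilon)\ge\kappa T^{1-1/k}/800$. If $m_0<\infty$ and $\kappa\ge(m_0T)^{-1/2}$, then also*

$$R_{\mathcal A}(\varepsilon)\ge m_0^{-1/(k+2)}\,\Phi(\varepsilon)/800.$$

*For $m_0=1$, an algorithm that knows $\varepsilon$ achieves $\tilde O(\sqrt T+\Phi(\varepsilon))$.*

Now let $m_0=1$. Call $\beta$ *attainable* if there are $\Lambda=T^{o(1)}$ and, for each $T$, one algorithm such that

$$R_{\mathcal A}(\varepsilon)\le\Lambda\,\big(T^\beta+\Phi(\varepsilon)\big)\quad\text{for all }\varepsilon\in[0,1].\tag{4}$$

**Theorem 8 (unknown sensitivity).** *For the power loss, the least attainable exponent is*

$$\beta^*=\begin{cases}\frac12,&1<q\le2,\\[2pt] \frac12+\frac k{k+2}\big(\frac12-\frac1q\big),&2<q\le k+2,\\[2pt] \frac{k+1}{k+2},&q>k+2.\end{cases}$$

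*It is attained with polylogarithmic $\Lambda$, and by Algorithm 1 when $q\le2$.*

Theorem 6 holds for all $\varepsilon$, but we claim optimality only on a bounded range. A map with large sensitivity can cancel $g$ on the whole domain, and the problem then becomes an ordinary Lipschitz bandit.

### 5.2 Separation from Black-Box Feedback

Let $\alpha=1$, and let $\Theta$ be the unit ball. Consider $f(\theta,z)=z_1\|\theta\|^2+z_2$, where $z\in[0,1/64]\times[0,1/2]$ and the data space carries the $\ell_1$ distance. We use maps under which $z_1$ equals an unknown constant $\lambda>0$, so the loss is strongly convex. A *black-box* algorithm knows $f$ but observes only a Bernoulli variable with mean $\mathrm{PR}(\theta_t)$.

**Theorem 9.** *Suppose that a black-box algorithm has regret at most $T^{1/2+o(1)}$, uniformly over these instances with $\varepsilon=0$. Then it has regret at least $T^{1-\frac1{2D+2}-o(1)}$ on some instance with $\lambda=1/64$ and $\varepsilon=1$.*

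With one sample per deployment, Algorithm 1 has regret $\tilde O(\sqrt T)$ on the first class and $\tilde O(T^{1-\frac1{D+2}})$ on the second. Theorems 7–9 are proved in Appendix B.

### 5.3 A Complete Class for Every Additive Loss

When no algorithm is optimal for all $\varepsilon$, the learner must choose a trade-off. One family of algorithms realizes every achievable trade-off.

Fix guesses $\hat\varepsilon_0\ge\hat\varepsilon_1\ge\dots\ge0$, and put $r_j=\Delta_j/\hat\varepsilon_j\in(0,\infty]$. *Scheduled elimination* runs steps 1 and 2 of Algorithm 1 for $j<L=\lceil\log_2T\rceil$ and then commits to any point of $A_L$. It makes two changes to these steps.

- It takes a maximal $(r_j/2)$-separated set $X\subseteq A_j$. For $x\in X$, let $B_x$ be the closed ball of radius $r_j/8$ about $x$, and let $a_x$ minimize $g$ over $A_j\cap B_x$ to within $1/T$. All attempts use $S=\{a_x:x\in X\}$.
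- If $|X|=1$, it deploys nothing and sets $V_j=g$.

**Theorem 10.** *Fix a compact $\Theta$, an additive loss, $m_0\le\infty$ and $\varepsilon_{\max}<\infty$. For every algorithm $\mathcal A$, there is a scheduled elimination algorithm $\mathcal E$ such that*

$$R_{\mathcal E}(\varepsilon)\le C\log^2T\,\big(1+R_{\mathcal A}(612\,\varepsilon)\big)\qquad\text{for all }\varepsilon\in[0,\varepsilon_{\max}],$$

*where $C$ is an absolute constant.*

No growth condition is needed here. The proof is in Appendix C.

## Appendix A. Regret Analysis of CEP

### A.1 Concentration and Elimination

**Proof of Lemma 3.** The argument is standard (Bartlett and Mendelson, 2002). Condition on the history before a batch. Let $Z$ be the uniform error of the batch, and let $t=\sqrt{\log T/m}$.

Changing one sample changes each of $Z$ and $\hat{\mathfrak R}$ by at most $1/m$. By the bounded differences inequality, with probability at least $1-3T^{-2}$,

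$$Z\le\mathbb EZ+t\qquad\text{and}\qquad|\hat{\mathfrak R}-\mathbb E\hat{\mathfrak R}|\le t.$$

Symmetrization gives $\mathbb EZ\le2\mathbb E\hat{\mathfrak R}$. Hence

$$Z\le2\hat{\mathfrak R}+3t\le2\mathfrak C/\sqrt m+5t=\sigma/\sqrt n.$$

A union bound over at most $T$ batches finishes the proof. ∎

On the clean event, an attempt succeeds once $n\ge\sigma^2/\Delta_j^2$. Every attempt of phase $j$ therefore has

$$n\le n_j:=4\max\{1,\sigma^2/\Delta_j^2\}.\tag{5}$$

**Proof of Lemma 4.** The claim holds for $j=0$. Suppose that it holds for $j$ and that phase $j$ is valid.

The set $S$ covers $A_j$ within distance $r$. By (2) and Lemma 3, $|V_j-\mathrm{PR}|\le2\Delta_j$ on $A_j$. Since $\theta_{\rm PO}\in A_j$, it follows that

$$\big|V_j(x)-\inf\nolimits_{A_j}V_j-\Gamma(x)\big|\le4\Delta_j\qquad(x\in A_j).$$

So every point with $\Gamma\le\Delta_j$ survives, and every survivor has $\Gamma\le9\Delta_j=18\Delta_{j+1}$. ∎

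### A.2 The Calibrated Mesh

By Assumption 3 and the definition of $\bar\eta$,

$$864\,\nu\rho(x,\bar\theta)\le\bar\eta^{1-1/q}G(x)^{1/q}.\tag{6}$$

In particular, $\nu\rho(x,\bar\theta)\le\frac12\max\{\bar\eta,G(x)\}$.

**Lemma 11.** *Every $x\in\Theta$ satisfies $G(x)\le2\Gamma(x)+2\bar\eta$ and $\nu\rho(x,\theta_{\rm PO})\le\Gamma(x)+\frac32\bar\eta$.*

**Proof.** Optimality of $\theta_{\rm PO}$ and (2) give

$$G(\theta_{\rm PO})\le\mathrm{PR}(\bar\theta)-\mathrm{DPR}(\theta_{\rm PO},\bar\theta)\le\nu\rho(\theta_{\rm PO},\bar\theta)\le\tfrac12\max\{\bar\eta,G(\theta_{\rm PO})\}.$$

Hence $G(\theta_{\rm PO})$ and $\nu\rho(\theta_{\rm PO},\bar\theta)$ are both at most $\bar\eta/2$. Using (2) again and then the triangle inequality,

$$G(x)\le\Gamma(x)+\nu\rho(x,\theta_{\rm PO})+G(\theta_{\rm PO})\le\Gamma(x)+\tfrac12\max\{\bar\eta,G(x)\}+\bar\eta.$$

This implies the first claim. The second follows from the first and $\nu\rho(x,\theta_{\rm PO})\le\frac12\max\{\bar\eta,G(x)\}+\bar\eta/2$. ∎

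**Proof of Lemma 5.** Put $w_j=\max\{\Delta_j,\bar\eta\}$, so that $N_j=(w_j/\Delta_j)^k$. We first show that

$$\sup\nolimits_{A_j}G\le u_j\le144\,w_j.\tag{7}$$

This is immediate for $j=0$. For $j\ge1$, let $S'$ be the final net of phase $j-1$.

For the lower bound on $u_j$, note that phase $j-1$ is valid and $\theta_{\rm PO}\in A_{j-1}$. So some $a\in S'$ has $\nu\rho(a,\theta_{\rm PO})\le\Delta_{j-1}$. For this $a$, the function $\widehat{\mathrm{DPR}}(a,\cdot)$ is uniformly within $2\Delta_{j-1}$ of $\mathrm{DPR}(\theta_{\rm PO},\cdot)$. Thus, for $x\in A_j$,

$$G(x)\le\widehat{\mathrm{DPR}}(a,x)-\widehat{\mathrm{DPR}}(a,\bar\theta)+4\Delta_{j-1}\le u_j.$$

For the upper bound, take any $a\in S'$, $x\in A_j$ and $y\in\Theta$. Lemma 4 gives $\Gamma(x)\le18\Delta_j$ and $\Gamma(a)\le36\Delta_j$. By (2), Lemma 11 and $G(y)\ge0$,

$$\begin{aligned}\widehat{\mathrm{DPR}}(a,x)-\widehat{\mathrm{DPR}}(a,y)&\le G(x)+2\Delta_{j-1}+2\nu\rho(a,\theta_{\rm PO})\\&\le(36\Delta_j+2\bar\eta)+4\Delta_j+(72\Delta_j+3\bar\eta).\end{aligned}$$

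Hence $u_j\le120\Delta_j+5\bar\eta$, and (7) follows.

If $\mathrm{diam}(A_j)=0$, the lemma is trivial. Otherwise, (6) and (7) give

$$\nu\,\mathrm{diam}(A_j)\le\bar\eta^{1-1/q}u_j^{1/q}/432.$$

Since $0\le1/q-1/p\le1/2$, we obtain from (3) and (7) that

$$\nu r\le\tfrac1{12}\,\bar\eta^{1-\frac1q}\,u_j^{\frac1q-\frac1p}\,\Delta_j^{\frac1p}\,M^{-\frac{1-1/p}k}\le w_j^{1-\frac1p}\Delta_j^{\frac1p}M^{-\frac{1-1/p}k}=\Delta_j\Big(\frac{N_j}M\Big)^{\frac{1-1/p}k}\le\Delta_j.$$

Finally, $144^{1/p}\le12$, so

$$\frac{3\,\mathrm{diam}(A_j)}r=\frac1{12}\Big(\frac{u_j}{\Delta_j}\Big)^{\frac1p}M^{\frac{1-1/p}k}\le\big(N_j^{1/p}M^{1-1/p}\big)^{1/k}.$$

The right side is at least one, and (1) gives the bound on $|S|$. ∎

### A.3 Proof of Theorem 6

Work on the clean event, and let

$$\Delta_*=\max\Big\{\frac1T,\ \frac{2\sigma}{\sqrt T},\ \bar\eta\Big(\frac4T\Big)^{\frac1k},\ \Big(\frac{4\sigma^2\bar\eta^k}T\Big)^{\frac1{k+2}}\Big\}.$$

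Call phase $j$ *early* if $\Delta_j\ge\Delta_*$. There are at most $1+\log_2T$ early phases.

In an early phase, $n_jN_j\le T$. By (5), each of its attempts has $M\ge N_j$. Lemma 5 and induction then show that all completed early phases are valid. By Lemma 4 and the nesting of the active sets, all later phases together cost at most $18T\Delta_*$.

An attempt in an early phase makes at most $n\sqrt{N_jM}=\sqrt{TnN_j}$ deployments. Summing over $n=1,4,16,\dots$, the phase costs at most

$$36\Delta_j\sqrt{Tn_jN_j}=72\sqrt T\,\max\{\Delta_j,\sigma\}\,\max\{1,(\bar\eta/\Delta_j)^{k/2}\}.$$

If $\bar\eta\le\Delta_j$, this is at most $72(1+\sigma)\sqrt T$. Otherwise, there are two products to bound. The first is

$$\sqrt T\,\sigma(\bar\eta/\Delta_j)^{k/2}\le\sqrt T\,\sigma(\bar\eta/\Delta_*)^{k/2}\le T\Delta_*.$$

The second is

$$\sqrt T\,\Delta_j(\bar\eta/\Delta_j)^{k/2}\le\begin{cases}\sqrt T\,\Delta_*(\bar\eta/\Delta_*)^{k/2}\le T\Delta_*,&k\ge2,\\ \bar\eta\sqrt T,&k<2.\end{cases}$$

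Summing over the phases and substituting $\Delta_*$ proves the bound.

If $\sigma\ge1$, then $\max\{\Delta_j,\sigma\}=\sigma$, so the second product does not occur. Moreover, if $x$ denotes the third entry of $\Delta_*$, then the fourth entry is at least $x^{k/(k+2)}$. So either the fourth entry dominates the third, or it exceeds one and the bound is trivial. ∎

## Appendix B. Analysis of the Price of Adaptation

### B.1 A Perturbation Lemma

For $h:\Theta\to[0,1/2]$, the *two-point map* $h$ sets $z=1/2$ with probability $2h(\theta)$ and $z=0$ otherwise. Its sensitivity is the Lipschitz constant of $h$ with respect to $\rho$. For an additive loss, $\mathrm{PR}=g+h$. Put

$$\ell(\delta)=\min\Big\{\frac T2,\ \max\Big\{1,\frac1{700m_0\delta^2}\Big\}\Big\}.$$

**Lemma 12.** *Let $h:\Theta\to[1/4,3/8]$ be $\varepsilon_0$-Lipschitz, with gap function $\Gamma$, and let $0<\delta\le1/16$. Let $X\subseteq\{\Gamma\le\delta\}$ be $2r$-separated, and let $B_x$ be the closed ball of radius $r$ about $x$. Suppose that*

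$$R_{\mathcal A}(\varepsilon_0+2\delta/r)\le T\delta/8.$$

*Then, under $h$, the algorithm makes at least $\ell(\delta)/2$ deployments in each $B_x$ in expectation. Consequently,*

$$|X|\,\ell(\delta)\le2T\qquad\text{and}\qquad R_{\mathcal A}(\varepsilon_0)\ge\frac{\ell(\delta)}2\sum_{x\in X}\inf_{B_x}\Gamma.$$

**Proof.** Fix $x\in X$, and let $T_x$ count the deployments in $B_x$. Define

$$h_x=h-2\delta\,\big(1-\rho(\cdot,x)/r\big)_+.$$

This function is $(\varepsilon_0+2\delta/r)$-Lipschitz and takes values in $[1/8,3/8]$. Under $h_x$, every decision outside $B_x$ has gap at least $\delta$. Thus $\mathbb E_{h_x}[T-T_x]\le T/8$, and Markov's inequality gives $\mathbb P_{h_x}(T_x\ge T/2)\ge3/4$.

Let

$$n=\min\big\{\lceil T/2\rceil,\ 1+\lfloor1/(700m_0\delta^2)\rfloor\big\}\ge\ell(\delta).$$

Stop the experiment when the $n$-th deployment in $B_x$ is chosen, before its feedback arrives, or at the horizon if that comes first. The stopped history determines the event $\{T_x\ge n\}$, and it contains feedback from at most $n-1$ deployments in $B_x$.

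The two maps agree outside $B_x$. Inside, one sample has Kullback–Leibler divergence at most $(4\delta)^2/(3/16)\le86\delta^2$. By the chain rule, the stopped histories have divergence at most $86/700<1/8$. If $m_0=\infty$, then $n=1$ and the divergence is zero.

Pinsker's inequality now gives $\mathbb P_h(T_x\ge n)\ge3/4-1/4$, so $\mathbb E_hT_x\ge\ell(\delta)/2$. The consequences follow because the balls are disjoint. ∎

### B.2 Upper Bounds in Theorems 7 and 8

Here $m_0=1$, so $1\le\sigma=O(\sqrt{\log T})$ and $T\Delta_*=\tilde O(\sqrt T+\Phi(\varepsilon))$. Constants may depend on $D$, $\alpha$ and $\gamma$.

Given a bound $H\ge\bar\eta$, run Algorithm 1 with

$$p=\max\{2,q\},\qquad M=\min\big\{T/n,\ \max\{1,H/\Delta_j\}^k\big\}.$$

Early phases still have $M\ge N_j$. They are therefore valid, and later phases cost at most $18T\Delta_*$. The early phases contain $O(\log^2T)$ attempts. By Lemmas 4 and 5, each attempt costs at most

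$$18\Delta_j\,(n_jN_j)^{1/p}\min\big\{T,\ n_j\max\{1,H/\Delta_j\}^k\big\}^{1-1/p}.\tag{8}$$

*Known $\varepsilon$.* Take $H=\bar\eta$. Early phases satisfy $n_jN_j\le T(\Delta_*/\Delta_j)^2$, so (8) is at most $18\Delta_jn_jN_j\le18T\Delta_*$. This proves the last claim of Theorem 7.

*The case $q\le2$.* Theorem 6 attains $\beta=1/2$.

*The case $2<q\le k+2$.* Let $H$ be the value of $\bar\eta$ at $\varepsilon=1$, which is a constant.

If $N_j>1$, then $n_jN_j\le T(\Delta_*/\Delta_j)^{k+2}$. So (8) is at most $18T\Delta_j(\Delta_*/\Delta_j)^{(k+2)/q}\le18T\Delta_*$.

If $N_j=1$, then (8) is

$$\tilde O\big(\Delta_j^{1-2/q}\min\{T,\Delta_j^{-k-2}\}^{1-1/q}\big).$$

This expression is largest at $\Delta_j=T^{-1/(k+2)}$, where it equals $T^{\beta_2}$ with

$$\beta_2=\frac{1+k(1-1/q)}{k+2}=\frac12+\frac k{k+2}\Big(\frac12-\frac1q\Big).$$

*The case $q>k+2$.* Use the algorithm for known $\varepsilon=1$. ∎

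### B.3 Lower Bounds in Theorem 7

Write $|x|=\rho(x,0)$, so that $g(x)=|x|^q/64$. Let $s=\varepsilon^{1/(q-1)}/2$ and

$$h(x)=\tfrac14+(s^q-|x|^q)_+/64.$$

The Lipschitz constant of $h$ is at most $qs^{q-1}/64\le\varepsilon/2$, and $\Gamma=0$ on $\{|x|\le s\}$.

Given $\delta\le1/16$, put $r=4\delta/\varepsilon$. By comparing volumes, a maximal $2r$-separated subset $X$ of $\{|x|\le s\}$ has

$$|X|\ge\Big(\frac s{2r}\Big)^k=\Big(\frac\kappa{16\delta}\Big)^k.$$

By Lemma 12, $|X|\,\ell(\delta)>2T$ implies $R_{\mathcal A}(\varepsilon)>T\delta/8$.

For the first bound, take $\delta=\kappa T^{-1/k}/100$. Then $|X|\ge6T$ and $\ell(\delta)\ge1$.

For the second, take $\delta=\delta_0/100$ with $\delta_0=(\kappa^k/(m_0T))^{1/(k+2)}$. Then $|X|\ge6m_0T\delta_0^2\ge6$, where the last step uses $\kappa\ge(m_0T)^{-1/2}$. Hence

$$|X|\,\ell(\delta)\ge\min\{3T,\ 6\cdot10^4\,T/700\}>2T.\qquad∎$$

### B.4 Lower Bounds in Theorem 8

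Assume (4) with $\Lambda\ge1$, and let $T$ be large. Each $\delta$ below tends to zero and is at least $T^{-1/2}$, so $\ell(\delta)\asymp\delta^{-2}$.

**Step 1: $\beta\ge1/2$.** Suppose that $\beta<1/2$, and fix a small $\xi>0$. Set

$$\delta=T^{-1/2+\xi},\qquad s=\delta^{1/q},\qquad r=s/2,\qquad h\equiv1/4.$$

Let $X$ consist of one point $x$ with $|x|=s$. Then $\Gamma(x)\le\delta$ and $\inf_{B_x}\Gamma\gtrsim\delta$.

The sensitivity $\varepsilon=2\delta/r$ has $\kappa\asymp\delta$, so $\Phi(\varepsilon)\asymp T\delta\cdot T^{-2\xi/(k+2)}$. Also $T^\beta\le T\delta\cdot T^{-\xi}$. Thus (4) gives $R_{\mathcal A}(\varepsilon)\le T\delta/8$.

Lemma 12 yields $R_{\mathcal A}(0)\gtrsim1/\delta=T^{1/2-\xi}$. For small $\xi$, this contradicts (4) at $\varepsilon=0$.

**Step 2: $\beta\ge\beta_2$.** We may assume that $\beta<(k+1)/(k+2)$. Put $\delta=16\Lambda T^{-1/(k+2)}$ and $r=4\delta$. Then (4) gives $R_{\mathcal A}(1)\le T\delta/8$.

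Let $s\le1$ satisfy $\delta=o(s)$. The shell $\{s/2\le|x|\le s\}$ contains a $2r$-separated set of size $\gtrsim(s/\delta)^k$, and the corresponding balls lie in $\{|x|\ge s/4\}$.

Suppose that $h$ is $\varepsilon_0$-Lipschitz with $\varepsilon_0\le1/2$ and takes values in $[1/4,3/8]$. Suppose also that its gap is at most $\delta$ on the shell and $\gtrsim\delta$ on $\{|x|\ge s/4\}$. Then Lemma 12 gives

$$R_{\mathcal A}(\varepsilon_0)\gtrsim s^k\delta^{-k-1}.\tag{9}$$

Taking $h\equiv1/4$ and $s=\delta^{1/q}$, we get $R_{\mathcal A}(0)\ge T^{\beta_2-o(1)}$. Hence $\beta\ge\beta_2$.

**Step 3: the case $q>k+2$.** Suppose again that $\beta<(k+1)/(k+2)$, and keep $\delta$ from Step 2. Let $s=T^{-\xi}$, with $\xi>0$ small enough that $s^q\ge\delta$. Take

$$h(x)=\tfrac14+(s^q-|x|^q)_+/64+\delta\min\{1,4|x|/s\}.$$

Its gap equals $\delta$ for $s/4\le|x|\le s$ and is larger for $|x|>s$. Its Lipschitz constant satisfies $\varepsilon_0\lesssim s^{q-1}$.

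Comparing (9) with (4) at $\varepsilon_0$ gives

$$s^k\,T^{\frac{k+1}{k+2}-o(1)}\le T^\beta+s^{\frac{qk}{k+2}}\,T^{\frac{k+1}{k+2}}.$$

For small $\xi$, the first term on the right is polynomially smaller than the left side. So is the second, because $q>k+2$. This is a contradiction.

Steps 1–3 give $\beta\ge\beta^*$ in all three regimes. ∎

### B.5 Proof of Theorem 9

Fix a small $\xi>0$, and set $\delta=T^{-1/(2D+2)-\xi}$ and $r=4\delta$. The non-performative instance with $\lambda=\delta$ and $\mathbb Ez_2=1/4$ has risk

$$P(\theta)=1/4+\delta\|\theta\|^2.$$

Choose a $2r$-separated set $X\subseteq\{1/2\le\|x\|\le1\}$ of size $\gtrsim\delta^{-D}$. For $x\in X$, let

$$P_x=P-2\delta\,(1-\|\cdot-x\|/r)_+.$$

For large $T$, the function $P_x-\|\cdot\|^2/64$ is $1$-Lipschitz and takes values in $[0,1/2]$. Use it as the two-point map for $z_2$. This shows that $P_x$ is the risk of an instance with $\lambda=1/64$ and $\varepsilon=1$.

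Black-box observations under $P$ and $P_x$ differ only in $B_x$, where their divergence is at most $(2\delta)^2/(7/64)\le86\delta^2$. Under $P_x$, decisions outside $B_x$ have gap at least $\delta$. The proof of Lemma 12 therefore applies with $m_0=1$.

Under $P$, the gap on each ball is at least $\delta/16$. So if the regret were at most $T\delta/8$ under every $P_x$, the regret under $P$ would be

$$\gtrsim\delta^{-D}\cdot\delta^{-2}\cdot\delta=T^{1/2+(D+1)\xi}.$$

This contradicts the hypothesis. Hence the regret exceeds $T\delta/8$ under some $P_x$, and $\xi$ was arbitrary. ∎

## Appendix C. Proof of Theorem 10

**The schedule.** Let $\delta_j=\min\{1/16,19\Delta_j\}$, and define

$$E_j=\{\varepsilon\in[0,\varepsilon_{\max}]:\ R_{\mathcal A}(612\,\varepsilon)\le T\delta_j/8\},\qquad\hat\varepsilon_j=\sup E_j,$$

with $\sup\emptyset=0$. The guesses are non-increasing. Since $R_{\mathcal A}$ is non-decreasing, $\hat\varepsilon_j>0$ implies

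$$R_{\mathcal A}(306\,\hat\varepsilon_j)\le T\delta_j/8.\tag{10}$$

Fix $\varepsilon\le\varepsilon_{\max}$ and an $\varepsilon$-sensitive map, and work on the clean event. The mean $\mu(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[z]$ is $\varepsilon$-Lipschitz. Write $R=R_{\mathcal A}(612\,\varepsilon)$. Let $J$ be the first $j<L$ with $\varepsilon\notin E_j$, or $J=L$ if there is none.

**Late phases.** For $j<J$, we have $\varepsilon r_j\le\Delta_j$, with the convention $0\cdot\infty=0$. Also, $S$ covers $A_j$ within distance $r_j$. When $|X|=1$, the function $V_j=g$ equals $\mathrm{DPR}(a_x,\cdot)$ up to a constant, and a constant does not affect elimination. Lemma 4 therefore applies for all $j\le J$.

Deployments after phase $J-1$ thus cost at most $18T\Delta_J$. If $J=L$, this is at most $18$. Otherwise, $T\Delta_J\le16T\delta_J<128R$.

**A comparison instance.** Fix $j<J$ and any realization of $X$ with $|X|\ge2$, so that $\hat\varepsilon_j>0$. Put $r=r_j/8$ and $v=\varepsilon r/8\le\Delta_j/64$. Define

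$$\tilde\mu=\min\{\mu-\min\mu,\ 1/32\},\qquad h=\tfrac14+\tilde\mu+v\min\{1,\rho(\cdot,\theta_{\rm PO})/r\}.$$

Then $h$ is $2\varepsilon$-Lipschitz and takes values in $[1/4,3/8]$.

Comparing $\theta_{\rm PO}$ with a minimizer of $\mu$ shows that $g(\theta_{\rm PO})+\mu(\theta_{\rm PO})-\min\mu\le1/64$. Let

$$\tilde\Gamma=g+\tilde\mu-(g+\tilde\mu)(\theta_{\rm PO}).$$

Where the truncation in $\tilde\mu$ is inactive, $\tilde\Gamma=\Gamma$. Where it is active, $1/64\le\tilde\Gamma\le\Gamma$. Hence

$$\Gamma/64\le\tilde\Gamma\le\min\{\Gamma,3/64\}.$$

The gap function of the two-point map $h$ is therefore

$$\Gamma'=\tilde\Gamma+v\min\{1,\rho(\cdot,\theta_{\rm PO})/r\}.$$

By Lemma 4, $\Gamma'\le\delta_j$ on $X$. Moreover, $2\varepsilon+2\delta_j/r\le306\,\hat\varepsilon_j$. So (10) and Lemma 12 give

$$R\ge R_{\mathcal A}(2\varepsilon)\ge\tfrac12\ell(\delta_j)\sum_{x\in X}\inf_{B_x}\Gamma'.$$

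Since $X$ is $4r$-separated, all but at most one of the balls lie at distance at least $r$ from $\theta_{\rm PO}$. Using $(|X|-1)v\ge|X|\varepsilon r/16$, we conclude that

$$R\ge\frac{\ell(\delta_j)}{128}\sum_{x\in X}\Big(\inf_{B_x}\Gamma+\varepsilon r\Big).\tag{11}$$

**The cost of phase $j$.** We claim that $\inf_{A_j\cap B_x}\Gamma\le18\inf_{B_x}\Gamma$. If $\inf_{B_x}\Gamma<\Delta_j$, the two infima coincide by Lemma 4. Otherwise, the claim follows from $\Gamma(x)\le18\Delta_j$.

Since $\mu$ varies by at most $2\varepsilon r$ on $B_x$, the choice of $a_x$ gives

$$\Gamma(a_x)\le18\inf_{B_x}\Gamma+2\varepsilon r+1/T.$$

By (5) and $\sigma^2=O(\log T/m_0)$, each $a_x$ is deployed at most $\min\{T,4n_j/3\}=O(\ell(\delta_j)\log T)$ times. By (11), phase $j$ costs $O(R\log T)$, apart from the $1/T$ terms. Those terms add up to at most one over the whole run.

Phases with $|X|=1$ cost nothing. Summing over at most $L$ phases, and adding the late phases and the failure of the clean event, proves the theorem. ∎
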